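# Lossless purity distillation with a bounded number of classical messages

Claude

*Autonomous unpublished manuscript*

## Abstract

Separated parties who share many copies of a state $\rho$ of finite dimension $d$ can distill at most $\log d-H(\rho)$ pure qubits per copy by local noisy operations, borrowed ancillas and classical communication. We determine when this rate can be attained with a number of messages that does not grow with the number of copies. For two parties and $r\ge1$ messages, it is attainable if and only if $r$ successive local projective measurements on a single copy, none of which disturbs the state, leave a product state. The same condition decides whether, with $r$ messages, $\rho$ can be prepared without wasting purity, and whether all of its mutual information can be turned into common randomness. For any number of parties, lossless distillation with boundedly many messages is possible exactly when the condition holds for some $r$. The converse is exponentially strong and allows arbitrary collective operations and messages of any length. Protocols whose number of messages grows with the block length are not covered.

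## 1 Introduction

A pure qubit can be exchanged for work, and work must be spent to produce one [Szi29, Lan61]. An agent who holds many copies of a $d$-dimensional state $\rho$ can extract
$$\kappa(\rho):=\log d-H(\rho)$$
pure qubits per copy, and can prepare $\rho$ again at the same price [HHO03]. If the state is shared among laboratories connected only by classical channels, some of this purity may be out of reach. The missing amount is the *quantum deficit*. It was proposed in [OHHH02, H+05] as a thermodynamic measure of the quantumness of correlations, and the most basic question about such a measure is where it vanishes.

For a single copy, the candidates are the pseudo-classically correlated states of [H+05], which can be brought into one laboratory reversibly. Related single-copy criteria for observational entropy appear in [RMWS25]. With many copies, the parties may act collectively and need only make the loss sublinear. Entangled states are known to remain lossy, because the deficit is bounded below by the regularized relative entropy of entanglement [H+05], which is faithful [Pia09, BP10]. That bound says nothing about separable states. Ref. [H+05] shows that the one-way deficit of a separable state can stay positive asymptotically, and Ref. [SHH05] gives semidefinite bounds that do not depend on the number of messages.

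Devetak [Dev05] expressed the one-way rate through the regularized distillable common randomness of [DW04], and asked for a two-way counterpart. Chakraborty, Nema and Buscemi [CNB22] gave a one-shot version of his protocol, later refined in [B+24]. They left open the multi-party case and the connection with one-shot common randomness. Achievable multi-party rates are given in [AP22, BP26]. Interaction complicates the picture: a second message already increases the distillable randomness of every nontrivial two-qubit isotropic state [Wil26].

Here we find all the states that are asymptotically lossless when the number of messages is bounded.

### 1.1 The Task

There are $m\ge2$ parties, and $\rho$ is a state on $\mathcal H_1\otimes\dots\otimes\mathcal H_m$, of total dimension $d$. All spaces are finite-dimensional and logarithms are in base 2.

**Definition 1 ($r$-message protocol).** A *local noisy operation* is a channel on one party's systems that maps the maximally mixed input to the maximally mixed output. A *message* is a register, of any dimension, sent by one party to another through a completely dephasing channel. An *$r$-message protocol* consists of local noisy operations and $r$ messages, whose senders and receivers are fixed in advance. The list of senders $\pi=(i_1,\dots,i_r)$ is its *schedule*.

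Local noisy operations include unitaries, random unitaries, discarding, and appending maximally mixed systems. The codes of [Dev05, CNB22] are therefore one-message protocols.

**Definition 2 (distillation and dilution).** Let $C$ and $P$ be collections of local registers, and let $|0\rangle$ denote a fixed pure product state.

- A *distillation code* applies a protocol to $\rho^{\otimes n}\otimes|0\rangle\langle0|^C$ and outputs $\sigma^P$. Its *yield* is $\log d_P-\log d_C$ and its *fidelity* is $\langle0|\sigma|0\rangle$.
- A *dilution code* applies a protocol to $|0\rangle\langle0|^C$ and outputs an approximation of $\rho^{\otimes n}\otimes|0\rangle\langle0|^P$. Its *cost* is $\log d_C-\log d_P$.

The distillable purity $\kappa_r(\rho)$ is the supremum of the yields per copy achievable with $r$ messages and fidelity tending to one. The purity cost $\hat\kappa_r(\rho)$ is the infimum of the costs per copy achievable with $r$ messages and trace-distance error tending to zero.

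**Definition 3 (distillable common randomness).** Two parties apply arbitrary local operations to $\rho^{\otimes n}$ and exchange $r$ classical messages of total length $nR_c$ bits. Their outputs must approach, in total variation, a shared uniform string of $nR$ bits. We write $D_r(\rho)$ for the supremum of the achievable values of $R-R_c$.

**Definition 4 ($r$-classical state).** For the empty schedule, $\rho$ is *$\emptyset$-classical* if it is a product of $m$ local states. For $\pi=(i,\pi')$, it is *$\pi$-classical* if party $i$ has a projective measurement $\{P_x\}$ such that

1. every $P_x$ commutes with $\rho$;
2. every conditional state $P_x\rho/\operatorname{Tr}[P_x\rho]$ of nonzero probability is $\pi'$-classical.

We call $\rho$ *$r$-classical* if it is $\pi$-classical for some schedule of length $r$. Borrowing the term from [H+05], we call it *pseudo-classical* if it is $r$-classical for some $r$.

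For two parties, the 1-classical states are the familiar states of zero discord, which are classical on one side.

### 1.2 Results

One always has $\kappa_r\le\kappa\le\hat\kappa_r$ and $D_r\le I(A:B)$. Our first theorem identifies the cases of equality.

**Theorem 1 (two parties).** *For a bipartite state $\rho^{AB}$ and a fixed integer $r\ge1$, the following are equivalent:*

1. *$\rho$ is $r$-classical;*
2. *$\kappa_r(\rho)=\kappa(\rho)$;*
3. *$\hat\kappa_r(\rho)=\kappa(\rho)$;*
4. *$D_r(\rho)=I(A:B)_\rho$.*

*In particular, $\rho$ and local purity are reversibly interconvertible by $r$-message protocols if and only if $\rho$ is $r$-classical.*

**Theorem 2 (any number of parties).** *Let $\rho$ be an $m$-partite state and let $r\ge0$ be fixed.*

*(a) If $\rho$ is $r$-classical, then $\kappa_s(\rho)=\hat\kappa_s(\rho)=\kappa(\rho)$ for $s=(m-1)(r+1)$.*

*(b) If $\rho$ is not $r$-classical, there is $c=c(\rho,r)>0$ such that*
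$$\kappa_r(\rho)\le\kappa(\rho)-c,\qquad \hat\kappa_r(\rho)\ge\kappa(\rho)+c .$$
*Moreover, for all large $n$, every $r$-message distillation code for $\rho^{\otimes n}$ with yield at least $n(\kappa(\rho)-c)$ has fidelity at most $2^{-cn}$.*

*(c) If $\rho$ is not pseudo-classical, there is $C=C(\rho)$ such that $\kappa(\rho)-\kappa_r(\rho)$ and $\hat\kappa_r(\rho)-\kappa(\rho)$ are both at least $(r+1)^{-Cr}$ for every $r\ge1$.*

The proof also settles the corresponding question in hypothesis testing. In a *$\pi$-test*, the parties measure and announce their outcomes in the order $\pi$. Each of them then makes a local check, and the test accepts if all checks pass (Definition 5).

**Theorem 3 (testing against a product state).** *Fix a schedule $\pi$ and a full-rank product state $\gamma=\gamma_1\otimes\dots\otimes\gamma_m$.*

*(a) If $\rho$ is $\pi$-classical, then for every $E<D(\rho\|\gamma)$ there are $\pi$-tests $T_n$ with $\operatorname{Tr}[T_n\rho^{\otimes n}]\to1$ and $\operatorname{Tr}[T_n\gamma^{\otimes n}]\le2^{-nE}$ for large $n$.*

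*(b) Otherwise there is $c>0$ such that, whenever $T_n$ are $\pi$-tests with $\operatorname{Tr}[T_n\rho^{\otimes n}]$ bounded away from zero, $\operatorname{Tr}[T_n\gamma^{\otimes n}]\ge2^{-n(D(\rho\|\gamma)-c)}$ for large $n$.*

**Remark.** The bound in Theorem 2(c) tends to zero as $r\to\infty$. We do not prove that the deficit stays positive when the number of messages may grow with $n$.

Section 2 gives the lossless protocol, and Section 3 explains the idea of the converse. Section 4 states the technical lemmas, from which Section 5 derives the theorems. The lemmas are proved in Section 6. Standard facts are collected in Appendix A.

## 2 Overview of the lossless protocol

We begin with achievability, which follows the reasoning of [H+05].

Let $\rho$ be $\pi$-classical, with $\pi$ of length $r$. Write $z=(x_1,\dots,x_r)$ for the list of outcomes, $p_z$ for its probability, and $\rho_z=\bigotimes_i\rho_z^i$ for the final product state. Each measurement commutes with the state to which it is applied. Hence $\rho=\sum_zp_z\rho_z$ with mutually orthogonal terms, and
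$$H(\rho)=H(Z)+\sum_zp_z\sum_iH(\rho_z^i).\tag{1}$$

Consider the following protocol on one copy.

1. For $t=1,\dots,r$, party $i_t$ performs the next measurement coherently, controlled on its record of the earlier outcomes. It writes the outcome into $m$ borrowed registers, keeps one, and sends one to each other party.
2. One party is designated as the collector. Every other party $i$ coherently measures its system in an eigenbasis of $\rho_z^i$, recording the outcome $j_i$. It rotates its system to $|0\rangle$, controlled on $(z,j_i)$. It then sends its records of $z$ and $j_i$ to the collector and keeps no copy.

All these measurements commute with the current state, so the dephasing channels have no effect. On this input the protocol therefore acts as a unitary circuit. At the end the collector holds a state of entropy $H(\rho)$, all other registers are in the state $|0\rangle$, and the total dimension is unchanged.

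Run the protocol on $n$ copies in parallel and let the collector concentrate its purity (Fact A.1). After the ancillas are discounted, the yield is $n\kappa(\rho)-o(n)$. For dilution, the collector prepares its state by Fact A.1 and the circuit is run backwards, at a cost of $n\kappa(\rho)+o(n)$.

The protocol uses $(m-1)(r+1)$ messages. If $m=2$ and $r\ge1$, choose the receiver of the last message in step 1 as the collector. That message and the one in step 2 can then be merged, and $r$ messages suffice.

## 3 Overview of the converse

Two examples show what the converse has to detect. In both, $\rho=\sum_t\lambda_t|a_t\rangle\langle a_t|\otimes|b_t\rangle\langle b_t|$ is a mixture of orthonormal product vectors with distinct positive weights. A projector of Alice that commutes with $\rho$ must have every $|a_t\rangle$ as an eigenvector. It therefore cannot separate $s$ from $t$ when $\langle a_s|a_t\rangle\ne0$. The same holds for Bob.

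**Example 1 (every message counts).** For $t=1,\dots,r+1$ set, up to normalization,
$$|a_t\rangle|b_t\rangle=\begin{cases}|t\rangle\otimes\big(|0\rangle+\sum_{t<s\le r+1,\ s\text{ even}}|s\rangle\big),&t\text{ odd},\\[2pt] \big(|0\rangle+\sum_{t<s\le r+1,\ s\text{ odd}}|s\rangle\big)\otimes|t\rangle,&t\text{ even}.\end{cases}$$
On the index set $\{t,\dots,r+1\}$, the only nontrivial move is to split off $t$. It is available to Alice if $t$ is odd and to Bob if $t$ is even.

The mixture of the last two vectors has rank two and marginals of rank two, so it is not a product. It is obtained from each earlier mixture by local projections, so those are not products either. Thus $\rho$ is $r$-classical but not $(r-1)$-classical, and our theorems give $\kappa_{r-1}(\rho)<\kappa_r(\rho)=\kappa(\rho)$. For round hierarchies in single-copy tasks, see [XD08, CH17].

**Example 2 (no fixed number of messages suffices).** Take four of the domino vectors of [B+99]:
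$$|0\rangle|0{+}1\rangle,\quad|0{+}1\rangle|2\rangle,\quad|2\rangle|1{+}2\rangle,\quad|1{+}2\rangle|0\rangle ,$$
where $|i{+}j\rangle=(|i\rangle+|j\rangle)/\sqrt2$. Nonzero overlaps connect all four vectors on Alice's side, and also on Bob's side. Neither party has a nontrivial move. The state has rank four and marginals of rank three, so it is not a product, and hence not pseudo-classical.

### 3.1 An argument that fails

One might try to argue that, in an almost lossless protocol, the first measurement almost commutes with $\rho^{\otimes n}$. One would then replace it by a commuting measurement and repeat.

However, a loss of $o(n)$ gives no control in trace distance. A single two-outcome projective measurement produces at most one bit of entropy, yet it can move the state by a constant distance. After such a collective measurement the state is also no longer a tensor power, so the argument cannot be repeated.

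### 3.2 A way around it

We allow protocols that succeed only with probability $2^{-\delta n}$, for small $\delta$, and show that in this larger class the first message can be removed. The strategy is that of round elimination in communication complexity [MNSW98], except that our messages have no length constraint. There are three steps.

1. If the protocol is almost lossless, the first outcome can be predicted from a purification of $\rho^{\otimes n}$, up to a factor $2^{-O(\delta n)}$.
2. Expand the first measurement operator according to the set of copies on which it acts outside the algebra of observables that can be measured without loss. A term involving $\ell$ copies is visible from the purification only with a strength exponentially small in $\ell$. So only terms with $\ell=O(\delta n)$ matter.
3. By positivity, those terms are dominated by the term with $\ell=0$, at a price $2^{O(\delta\log(1/\delta))n}$. The first outcome can therefore be guessed from the lossless observables alone.

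What remains is a test with one message fewer, acting on a state that is again a tensor product over the copies.

## 4 Technical lemmas

The proofs of the statements in this section are given in Section 6.

### 4.1 From codes to tests

**Definition 5 (tests).** An *$\emptyset$-test* is an operator $F_1\otimes\dots\otimes F_m$ with $0\le F_i\le\mathbb 1$. For $\pi=(i,\pi')$, a *$\pi$-test* is a finite sum
$$T=\sum_xK_x^\dagger T_xK_x .$$
Here the $K_x$ act on party $i$, with arbitrary output spaces, $\sum_xK_x^\dagger K_x\le\mathbb 1$, and every $T_x$ is a $\pi'$-test.

Every test satisfies $0\le T\le\mathbb 1$. Inserting a speaker into a schedule can only enlarge the set of tests.

**Lemma 1.** *(a) If $T$ is a $\pi$-test and $\mathcal N$ is a completely positive trace non-increasing map on one party, then $\mathcal N^\dagger(T)$ is a $\pi$-test.*

*(b) A distillation code for $\rho^{\otimes n}$ with schedule $\pi$, yield $R$ and fidelity $F$ gives a $\pi$-test $T$ with $\operatorname{Tr}[T\rho^{\otimes n}]=F$ and $\operatorname{Tr}T\le d^n2^{-R}$.*

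*(c) If an $r$-message dilution code of cost $R$ outputs $\sigma$, then $d^n2^{-R}\langle0|^P\sigma|0\rangle^P$ is a test for some schedule of length $r$.*

For $T\ge0$ define
$$q_\rho(T):=\frac{(\operatorname{Tr}[T\sqrt\rho])^2}{\operatorname{Tr}T},\qquad Q_\pi(\rho):=\sup_{T\ \pi\text{-test}}q_\rho(T),$$
with $q_\rho(0)=0$. The function $q_\rho$ is homogeneous of degree one. The Cauchy–Schwarz inequality gives
$$q_\rho(S+T)\le q_\rho(S)+q_\rho(T),\qquad q_\rho(T)\le\operatorname{Tr}[T\rho].\tag{2}$$
In particular $Q_\pi\le1$.

**Lemma 2 (no messages).** *Fix a cut separating one party from the others. Let $s(\eta)$ be the largest operator Schmidt coefficient of $\sqrt\eta$ across this cut. Then*
$$Q_\emptyset(\rho_1\otimes\dots\otimes\rho_n)\le\prod_js(\rho_j)^2 .$$
*Moreover $s(\eta)\le1$, with equality only if $\eta$ is a product across the cut.*

### 4.2 The lossless observables of one party

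Let $A$ denote one party and $B$ all the others together. For a state $\eta$ put
$$\langle X,Y\rangle_\eta:=\operatorname{Tr}[X^\dagger\sqrt\eta\,Y\sqrt\eta].$$
This form is positive semidefinite. An operator $X$ on $A$ is identified with $X\otimes\mathbb 1^B$.

**Lemma 3.** *Let $\eta^{AB}$ be a state whose marginal $\eta^A$ has full rank. There are decompositions*
$$\mathcal H_A=\bigoplus_kL_k\otimes M_k,\qquad\eta=\bigoplus_kp_k\,\eta_k^{L_kB}\otimes\omega_k^{M_k},\tag{3}$$
*with probabilities $p_k>0$ and states $\eta_k,\omega_k$, and unital completely positive maps $\Phi,\mathcal E$ on $A$, such that:*

*(a) $\langle X,Y\rangle_\eta=\langle X,\Phi(Y)\rangle_{\eta^A}$ for all operators $X,Y$ on $A$. The map $\Phi$ is self-adjoint for $\langle\cdot,\cdot\rangle_{\eta^A}$ and has spectrum in $[0,1]$.*

*(b) $\mathcal E$ is the orthogonal projection, for the same inner product, onto the fixed points of $\Phi$. These form the algebra $\mathcal K=\bigoplus_k\mathbb 1^{L_k}\otimes\operatorname{End}(M_k)$.*

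*(c) $C_0\mathcal E-\mathrm{id}$ is completely positive for some constant $C_0$.*

Equation (3) is the Koashi–Imoto decomposition [KI02, HJPW04], $\Phi$ is the map of Accardi and Cecchini [AC82], and (c) is a Pimsner–Popa inequality [PP86]. We include a proof because we need this form when $\eta$ is singular.

For a general state, we first restrict $A$ to the support of $\eta^A$. We fix one decomposition (3), and call the $m$-partite states $\eta_k$ the *components of $\eta$ for party $A$*.

### 4.3 Removing the first message

Fix a finite set $\mathcal F$ of $m$-partite states and a party $A$, restricted to the supports as above. Choose $C_0\ge1$ so that Lemma 3(c) holds for all members of $\mathcal F$. Choose $\theta\in(0,1)$ at least as large as every eigenvalue, other than 1, of their maps $\Phi$.

In this subsection $\rho=\rho_1\otimes\dots\otimes\rho_n$ with all $\rho_j\in\mathcal F$. Tensoring the decompositions (3) gives
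$$\rho=\bigoplus_{\mathbf k}p_{\mathbf k}\,\rho_{\mathbf k}\otimes\omega_{\mathbf k},\qquad\mathbf k=(k_1,\dots,k_n),$$
where $\rho_{\mathbf k}$ is a tensor product of components. We write $\Phi=\bigotimes_j\Phi_j$ and $\mathcal E=\bigotimes_j\mathcal E_j$.

**Lemma 4 (guessing an outcome).** *Let $P$ be a projector on party $A$, let $Z\ge0$ act on the whole system, and let $\ell\ge0$ be an integer. Suppose that*
$$\langle Z,Z\rangle_\rho\le\operatorname{Tr}[\rho P],\qquad\langle Z,P\rangle_\rho\ge2\theta^{\ell/2}\operatorname{Tr}[\rho P].$$
*Then*
$$\langle Z,\mathcal E(P)\rangle_\rho\ge\frac{\langle Z,P\rangle_\rho}{\Gamma},\qquad\Gamma:=2\sum_{j\le\ell}\binom nj(1+C_0)^j .$$

**Lemma 5 (round elimination).** *There are constants $\delta_0\in(0,1/4]$ and $C_1$, depending only on $\mathcal F$ and $A$, with the following property. Let $0<\delta\le\delta_0$, let $n$ be sufficiently large in terms of $\mathcal F$ and $\delta$, and let $\pi=(A,\pi')$ be any schedule starting with $A$. Then*
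$$Q_\pi(\rho)\ge2^{-\delta n}\quad\Longrightarrow\quad\sum_{\mathbf k}p_{\mathbf k}\,Q_{\pi'}(\rho_{\mathbf k})\ge2^{-C_1\delta\log(1/\delta)\,n}.$$

## 5 The characterization of lossless states

### 5.1 Positivity of the exponent

An *ensemble* $\nu$ is a finitely supported probability distribution on $m$-partite states. Define
$$e_\pi(\nu):=\liminf_{n\to\infty}-\frac1n\log\mathbb E\,Q_\pi(\rho_1\otimes\dots\otimes\rho_n)\ \ge0,$$
where the $\rho_j$ are drawn independently from $\nu$. We write $e_\pi(\rho)$ when $\nu$ is concentrated on $\rho$, and $e_r(\rho)$ for the minimum over the finitely many schedules of length $r$.

**Proposition 6.** *If $\rho$ is not $\pi$-classical, then $e_\pi(\rho)>0$. If $\rho$ is not pseudo-classical, there is $C=C(\rho)$ with $e_r(\rho)\ge(r+1)^{-Cr}$ for all $r\ge1$.*

*Proof.* Let $\pi=(A,\pi')$. From $\nu$ form a new ensemble $\nu'$: draw $\eta$ from $\nu$, and then take its component $\eta_k$ for party $A$ with probability $p_k$.

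Suppose that $e_\pi(\nu)<\delta\le\delta_0$. Then $\mathbb E\,Q_\pi\ge2\cdot2^{-\delta n}$ for infinitely many $n$. Since $Q_\pi\le1$, for these $n$ the event $Q_\pi\ge2^{-\delta n}$ has probability at least $2^{-\delta n}$. Applying Lemma 5 on this event gives, with $C_2=C_1+1$,
$$e_\pi(\nu)<\delta\le\delta_0\quad\Longrightarrow\quad e_{\pi'}(\nu')\le C_2\,\delta\log(1/\delta).\tag{4}$$
In particular, $e_\pi(\nu)=0$ implies $e_{\pi'}(\nu')=0$.

We show by induction on the length of $\pi$ that, if $e_\pi(\nu)=0$, every state in the support of $\nu$ is $\pi$-classical.

For the empty schedule, Lemma 2 gives $e_\emptyset(\nu)\ge-\log\mathbb E\,s(\eta)^2$ for each cut. If the exponent vanishes, every state in the support is a product across every cut that isolates one party. Such a state is a product of local states.

For $\pi=(A,\pi')$, equation (4) and the induction hypothesis show that all components $\eta_k$ are $\pi'$-classical. This property is preserved when one party appends a local state or embeds its space in a larger one. Hence every block $\eta_k\otimes\omega_k$ is $\pi'$-classical. The projectors onto the spaces $L_k\otimes M_k$, together with the projector onto $\ker\eta^A$, commute with $\eta$. So $\eta$ is $\pi$-classical, which proves the first claim.

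For the second claim, note that every schedule of length $r$ is a subsequence of $(1,\dots,m)$ repeated $r$ times. It suffices to treat this cyclic schedule. Let $\nu_0,\nu_1,\dots$ be the successive ensembles, starting from $\rho$.

Passing to components either lowers the speaker's dimension or is trivial, in which case we keep the state unchanged. A state that is unchanged during one full cycle is never changed again. Thus $\nu_t$ is eventually constant, and $\delta_0$ and $C_2\ge1$ can be chosen independently of $t$. Since $\rho$ is not pseudo-classical, each $\nu_t$ contains a state that is not a product. Hence $e_\emptyset(\nu_t)\ge e_*$ for some $e_*>0$ independent of $t$.

Let $f_t$ be the exponent of $\nu_t$ for the remaining $mr-t$ speakers. Put $x=Cr\log(r+1)$ and $\epsilon_t=2^{-x}(2C_2x)^t$. If $C$ is large enough, then $x\ge1$ and $\epsilon_{mr}\le\min\{\delta_0,e_*\}$ for all $r\ge1$. By (4),
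$$f_t<\epsilon_t\quad\Longrightarrow\quad f_{t+1}\le C_2x\,\epsilon_t<\epsilon_{t+1}.$$
So $f_0<\epsilon_0$ would give $e_\emptyset(\nu_{mr})<e_*$, a contradiction. Therefore $f_0\ge2^{-x}$. ∎

We use the exponent through the following estimate. For $\xi>0$, let $\mu_n(\xi)$ be the sum of the eigenvalues of $\rho^{\otimes n}$ that exceed $\lambda=2^{-n(H(\rho)-\xi)}$. By Hoeffding's inequality, $\mu_n(\xi)$ decays exponentially. On the remaining eigenspaces $\rho^{\otimes n}\le\sqrt\lambda\sqrt{\rho^{\otimes n}}$. Every $\pi$-test therefore satisfies
$$\operatorname{Tr}[T\rho^{\otimes n}]\le\mu_n(\xi)+\Big(2^{-n(H(\rho)-\xi)}\,Q_\pi(\rho^{\otimes n})\operatorname{Tr}T\Big)^{1/2}.\tag{5}$$
In particular, if $\operatorname{Tr}[T_n\rho^{\otimes n}]$ is bounded away from zero, then
$$\liminf_{n\to\infty}\tfrac1n\log\operatorname{Tr}T_n\ge H(\rho)+e_\pi(\rho).\tag{6}$$
If the schedule varies with $n$ among those of length $r$, the same holds with $e_r$.

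### 5.2 Proof of Theorem 2

Write $\kappa=\kappa(\rho)$ and $e=e_r(\rho)$. Lemma 1(b) and (6) give
$$\kappa_r(\rho)\le\kappa-e.\tag{7}$$

Next consider dilution codes of cost $R_n$ and vanishing error. The operator $\sigma_0=\langle0|^P\sigma|0\rangle^P$ has trace at most one and approaches $\rho^{\otimes n}$ in trace norm. It therefore has weight $1-o(1)$ on the eigenspaces of $\rho^{\otimes n}$ with eigenvalue at least $2^{-n(H(\rho)+\xi)}$. The test $T=d^n2^{-R_n}\sigma_0$ of Lemma 1(c) then satisfies
$$q_{\rho^{\otimes n}}(T)\ge2^{n(\kappa-\xi)-R_n}(1-o(1)).$$
Letting $n\to\infty$ and then $\xi\to0$ gives
$$\hat\kappa_r(\rho)\ge\kappa+e.\tag{8}$$

Since $e\ge0$, equations (7) and (8) give $\kappa_r\le\kappa\le\hat\kappa_r$ for every $r$. Together with Section 2, this proves (a). Together with Proposition 6, they prove (c) and the two rate bounds in (b).

It remains to bound the fidelity when $e>0$. For large $n$, $Q_\pi(\rho^{\otimes n})\le2^{-3en/4}$ for all schedules of length $r$. A code of yield at least $n(\kappa-e/4)$ gives a test with $\operatorname{Tr}T\le2^{n(H(\rho)+e/4)}$. Taking $\xi=e/4$ in (5), its fidelity is at most $\mu_n(e/4)+2^{-en/8}$. So (b) holds for any sufficiently small $c>0$. ∎

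**Remark.** The converse for distillation survives two kinds of sublinear help. First, an arbitrary shared state on $o(n)$ qubits is at most $2^{o(n)}$ times the maximally mixed state, so it raises the fidelity by at most this factor. Second, allow any number of additional messages of total length $o(n)$. Fixing their contents turns them into local trace non-increasing maps. Hence $T$ is a sum of $2^{o(n)}$ tests for the original schedule, and by (2) the bound on $q(T)$ grows only by this factor.

### 5.3 Proof of Theorem 3

Let $E_i=-\operatorname{Tr}[\rho\log\gamma_i]$, so that $\bar E:=\sum_iE_i=H(\rho)+D(\rho\|\gamma)$. Let $\Pi_i$ project onto the eigenvalues of $\gamma_i^{\otimes n}$ between $2^{-n(E_i+\xi)}$ and $2^{-n(E_i-\xi)}$, and put $\Pi=\bigotimes_i\Pi_i$. By the law of large numbers, $\operatorname{Tr}[\Pi\rho^{\otimes n}]\to1$.

If $T$ is a $\pi$-test, so is $T'=\Pi T\Pi$, by Lemma 1(a). By Fact A.2, their acceptance probabilities on $\rho^{\otimes n}$ differ by $o(1)$. Furthermore,
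$$\operatorname{Tr}[T\gamma^{\otimes n}]\ge2^{-n(\bar E+m\xi)}\operatorname{Tr}T',\qquad\operatorname{Tr}[T'\gamma^{\otimes n}]\le2^{-n(\bar E-m\xi)}\operatorname{Tr}T.\tag{9}$$

Suppose that $\operatorname{Tr}[T_n\rho^{\otimes n}]$ is bounded away from zero. Apply (6) to $T_n'$, use the first inequality in (9), and let $\xi\to0$. This gives
$$\limsup_{n\to\infty}-\tfrac1n\log\operatorname{Tr}[T_n\gamma^{\otimes n}]\le D(\rho\|\gamma)-e_\pi(\rho).\tag{10}$$
Part (b) now follows from Proposition 6.

For (a), perform the measurements of Definition 4 on every copy, obtaining $z^n$. Accept if $z^n$ is typical and each party $i$ finds its systems in the conditionally typical subspace of $\bigotimes_j\rho^i_{z_j}$. This is a $\pi$-test whose acceptance probability tends to one. Its trace is at most the sum, over typical $z^n$, of the product of the dimensions of these subspaces. By (1), this is at most $2^{n(H(\rho)+\xi)}$ for suitable typicality parameters. The second inequality in (9) completes the proof. ∎

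### 5.4 Proof of Theorem 1

The equivalence of statements 1, 2 and 3 follows from Section 2 and Theorem 2(b). It remains to treat common randomness.

*Achievability.* Let $\rho$ be $r$-classical. The parties perform the measurements of Definition 4 on every copy. In step $t$, the speaker sends the outcomes $X_t^n$, compressed against the receiver's quantum system $V_t$ and the earlier outcomes (Fact A.3). At the end both parties know $Z^n$, from which they extract $nH(Z)-o(n)$ nearly uniform bits. The net rate is
$$H(Z)-\sum_tH(X_t|V_tX_{<t})=\sum_tI(X_t:V_t|X_{<t}).$$
If a projective measurement $X$ of Alice commutes with the state, then $I(A:B)=I(X:B)+I(A:B|X)$, and likewise for Bob. The final states are products, so the sum telescopes to $I(A:B)_\rho$.

*Converse.* We turn a protocol into a test against independence; see [LRWW23] for related converse bounds. Restrict both spaces to the supports of the marginals and set $\gamma=\rho^A\otimes\rho^B$. If $\rho$ is not $r$-classical, neither is this restriction.

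Let $G(z,k)$ be the probability that, on input $\gamma^{\otimes n}$, the transcript is $z$ and both outputs equal $k$. Let $G(z)$ be the probability of $z$. For a product input the two outputs are independent given $z$. Applying Cauchy–Schwarz twice,
$$\sum_{z,k}\sqrt{G(z,k)}\le\sum_z\sqrt{G(z)}\le2^{nR_c/2}.$$

Put $\alpha=4\cdot2^{nR_c/2-nR}$. Accept if the two outputs have a common value $k$ and $\sqrt{G(z,k)}\le\alpha$. The last speaker can append its output to the last message, so this is a test for a schedule of length $r$.

The test accepts $\gamma^{\otimes n}$ with probability at most $\alpha2^{nR_c/2}=4\cdot2^{-n(R-R_c)}$. At most $2^{nR}/4$ pairs $(z,k)$ exceed the threshold. On input $\rho^{\otimes n}$ the outputs are nearly equal and uniform, so the test accepts with probability at least $3/4-o(1)$.

Since $D(\rho\|\gamma)=I(A:B)_\rho$, equation (10) gives $D_r(\rho)\le I(A:B)_\rho-e_r(\rho)$. By Proposition 6, this is smaller than $I(A:B)_\rho$ unless $\rho$ is $r$-classical. ∎

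## 6 Proof of the main lemmas

### 6.1 Proof of Lemma 1

(a) We use induction on $\pi$. For the empty schedule, $\mathcal N^\dagger$ preserves the condition $0\le F_i\le\mathbb 1$. If $\mathcal N$ acts on the first speaker, multiply each $K_x$ by the Kraus operators of $\mathcal N$. If it acts on another party, apply the induction hypothesis to each $T_x$.

(b) Let $\Lambda$ be the protocol and set
$$T=\langle0|^C\,\Lambda^\dagger(|0\rangle\langle0|^P)\,|0\rangle^C .$$
A message amounts to a measurement by the sender, followed by the preparation of a basis state by the receiver. The projector $|0\rangle\langle0|^P$ is an $\emptyset$-test. Working backwards through the protocol and using (a), we see that $T$ is a $\pi$-test. By construction, $\operatorname{Tr}[T\rho^{\otimes n}]=F$. Since $\Lambda$ maps the maximally mixed state to the maximally mixed state,
$$\operatorname{Tr}T\le\operatorname{Tr}\Lambda^\dagger(|0\rangle\langle0|^P)=d^nd_C/d_P=d^n2^{-R}.$$

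(c) If $\mathcal N$ is a local noisy operation, so is $(d_{\rm out}/d_{\rm in})\mathcal N^\dagger$. The adjoint of a message is a message in the opposite direction. Hence, for a dilution protocol $\Lambda$, the map $(d^nd_P/d_C)\Lambda^\dagger$ is an $r$-message protocol. Regard it as a distillation code with ancilla $P$ and output $C$. The test constructed in (b) is then $(d^nd_P/d_C)\langle0|^P\sigma|0\rangle^P$. ∎

### 6.2 Proof of Lemma 2

Let $\rho=\bigotimes_j\rho_j$ and let $F\neq0$ be an $\emptyset$-test. Since $F\le\sqrt F$,
$$q_\rho(F)\le\frac{(\operatorname{Tr}[\sqrt F\sqrt\rho])^2}{\operatorname{Tr}F}.$$
The operator $\sqrt F/\sqrt{\operatorname{Tr}F}$ is a product across the cut and has unit Hilbert–Schmidt norm. So the right-hand side is at most $s(\rho)^2=\prod_js(\rho_j)^2$.

Finally, $\sqrt\eta$ has unit Hilbert–Schmidt norm. Hence $s(\eta)\le1$, and equality forces $\sqrt\eta$, and therefore $\eta$, to be a product. ∎

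### 6.3 Proof of Lemma 3

Write $\eta_A=\eta^A$, and put
$$W=\eta_A^{-1/2}\sqrt\eta,\qquad\Phi(X)=\operatorname{Tr}_B[WXW^\dagger].$$
The map $\Phi$ is completely positive, and it is unital because $\operatorname{Tr}_B[WW^\dagger]=\mathbb 1$. The identity in (a) follows by substitution. It shows that $\Phi$ is self-adjoint and positive semidefinite. Its eigenvalues are at most 1, because $\Phi$ is a contraction in operator norm.

Let $\mathcal K$ be the set of fixed points of $\Phi$. Expanding the square gives
$$\big\|\sqrt{\eta_A}\,(WX-XW)\big\|_2^2=2\operatorname{Tr}[X^\dagger\eta_AX]-2\operatorname{Re}\operatorname{Tr}[X^\dagger\eta_A\Phi(X)].$$
So every fixed point commutes with $W$. Conversely, $WX=XW$ implies $\Phi(X)=X$. Thus $\mathcal K$ is an algebra. It is closed under adjoints because $\Phi(X^\dagger)=\Phi(X)^\dagger$, so it is also the set of operators on $A$ that commute with $W^\dagger$.

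By the structure theorem for finite-dimensional $*$-algebras, we can write
$$\mathcal K=\bigoplus_k\mathbb 1^{L_k}\otimes\operatorname{End}(M_k),\qquad W=\bigoplus_kW_k^{L_kB}\otimes\mathbb 1^{M_k}.$$

Since $W^\dagger=\eta_A^{1/2}W\eta_A^{-1/2}$, the map $X\mapsto\eta_A^{1/2}X\eta_A^{-1/2}$ preserves $\mathcal K$. This map is diagonalizable with positive eigenvalues, so its logarithm $X\mapsto\frac12[\log\eta_A,X]$ also preserves $\mathcal K$. Every derivation of $\mathcal K$ is inner. Hence $\log\eta_A$ is the sum of a Hermitian element of $\mathcal K$ and a Hermitian element of its commutant. It follows that
$$\eta_A=\bigoplus_kp_k\,\lambda_k^{L_k}\otimes\omega_k^{M_k}$$
with full-rank states $\lambda_k$ and $\omega_k$. Substituting into $\sqrt\eta=\sqrt{\eta_A}\,W$ and squaring gives (3).

Let $X_{kk}$ denote the $k$-th diagonal block of $X$, and define
$$\mathcal E(X)=\bigoplus_k\mathbb 1^{L_k}\otimes\operatorname{Tr}_{L_k}\big[(\lambda_k\otimes\mathbb 1)X_{kk}\big].$$
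This map is unital and completely positive, and it takes values in $\mathcal K$. For $Y=\bigoplus_k\mathbb 1\otimes Y_k\in\mathcal K$,
$$\langle Y,X\rangle_{\eta_A}=\sum_kp_k\operatorname{Tr}\big[(\lambda_k\otimes\sqrt{\omega_k}\,Y_k^\dagger\sqrt{\omega_k})X_{kk}\big]=\langle Y,\mathcal E(X)\rangle_{\eta_A}.$$
This proves (b).

The Kraus operators of $\mathcal E$ are $\sqrt{\lambda_k}|a\rangle\langle b|\otimes\mathbb 1^{M_k}$, where $a$ and $b$ run over a basis of $L_k$. Their span contains the identity, so (c) follows from Fact A.5. ∎

### 6.4 Proof of Lemma 4

We use an Efron–Stein type decomposition [ES81]. For $S\subseteq\{1,\dots,n\}$ let
$$P_S=\Big(\bigotimes_{j\in S}(\mathrm{id}-\mathcal E_j)\otimes\bigotimes_{j\notin S}\mathcal E_j\Big)(P).$$
The operators $P_S$ are Hermitian and sum to $P$. They lie in mutually orthogonal $\Phi$-invariant subspaces for $\langle\cdot,\cdot\rangle_{\rho^A}$. On the subspace labelled by $S$, the map $\Phi$ has norm at most $\theta^{|S|}$.

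Put $P_>=\sum_{|S|>\ell}P_S$. By Lemma 3(a),
$$\langle P_>,P_>\rangle_\rho=\langle P_>,\Phi(P_>)\rangle_{\rho^A}\le\theta^\ell\langle P,P\rangle_{\rho^A}\le\theta^\ell\operatorname{Tr}[\rho P].$$
The Cauchy–Schwarz inequality and the hypotheses give
$$|\langle Z,P_>\rangle_\rho|\le\theta^{\ell/2}\operatorname{Tr}[\rho P]\le\tfrac12\langle Z,P\rangle_\rho .$$
Consequently,
$$\sum_{|S|\le\ell}\langle Z,P_S\rangle_\rho\ge\tfrac12\langle Z,P\rangle_\rho.\tag{11}$$

Now expand
$$P_S=\sum_{U\subseteq S}(-1)^{|S\setminus U|}(\mathrm{id}_U\otimes\mathcal E_{U^c})(P).$$
By Lemma 3(c), applied to one tensor factor at a time,
$$0\le(\mathrm{id}_U\otimes\mathcal E_{U^c})(P)\le C_0^{|U|}\,\mathcal E(P).$$
Hence $P_S\le(1+C_0)^{|S|}\mathcal E(P)$. Since $Z\ge0$, the functional $\langle Z,\cdot\rangle_\rho$ is positive. Substituting into (11) proves the lemma. ∎

### 6.5 Proof of Lemma 5

Write $q=q_\rho$ and $\beta=2^{-2\delta n}$. Choose a $\pi$-test $T^*=\sum_xK_x^\dagger T_xK_x$ with $q(T^*)\ge2^{-\delta n-1}$.

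Compressing $T^*$ to the support of $\rho^A$ does not decrease $q$, so we may work on that support. Let $d_A$ be its dimension. By the polar decomposition and Lemma 1(a), we may also assume that every $K_x$ is positive semidefinite.

**Step 1: reduction to projectors.** Let $s_x=\|K_x\|^2$ and $J=\lceil\log d_A\rceil+n$. For $1\le j\le J$, let $P_{x,j}$ be the spectral projector of $K_x^2$ for the interval $(2^{-j}s_x,2^{1-j}s_x]$. Let $P_{x,0}$ be the spectral projector for $[0,2^{-J}s_x]$. Put
$$S_{x,j}=P_{x,j}K_xT_xK_xP_{x,j}.$$
Pinching preserves the trace, so Fact A.4 and (2) give
$$q(T^*)\le(J+1)^2\sum_{x,j}q(S_{x,j}).$$
The terms with $j=0$ sum to at most $2^{-J}\sum_xs_x\le2^{-J}d_A\le2^{-n}$.

For $y=(x,j)$ with $j\ge1$ and $P_y\ne0$, set $w_y=2^{1-j}s_x$ and $T_y=S_y/w_y$. The operator $K_xP_y/\sqrt{w_y}$ is a contraction, so $T_y$ is a $\pi'$-test. Moreover,
$$0\le T_y\le P_y,\qquad\sum_yw_yP_y\le2\cdot\mathbb 1.\tag{12}$$
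Since $J=O(n)$, for large $n$ we have $\sum_yw_yq(T_y)\ge3\beta$.

Call $y$ *good* if $q(T_y)\ge\beta\operatorname{Tr}[\rho P_y]$. By (12), the other indices contribute at most $2\beta$. Hence
$$\sum_{y\text{ good}}w_y\,q(T_y)\ge\beta.\tag{13}$$
In Steps 2 and 3 we fix a good $y$ and write $T=T_y$ and $P=P_y$.

**Step 2: guessing the outcome.** Factor $\rho=\Theta\Omega$, where
$$\Theta=\bigoplus_{\mathbf k}\rho_{\mathbf k}\otimes\mathbb 1^{M_{\mathbf k}},\qquad\Omega=\bigoplus_{\mathbf k}\mathbb 1^{L_{\mathbf k}}\otimes p_{\mathbf k}\omega_{\mathbf k}.$$
These operators commute. Each of their eigenvalues is a product of $n$ numbers from a finite set determined by $\mathcal F$. So the number $N$ of joint eigenspaces is at most polynomial in $n$.

There is a joint eigenprojector $\Pi=\Pi_a^\Theta\Pi_b^\Omega$, with eigenvalues $a,b>0$, such that
$$\sqrt{ab}\operatorname{Tr}[T\Pi]\ge\frac1N\operatorname{Tr}[T\sqrt\rho].$$
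Put $t=\operatorname{Tr}T$ and $u=\operatorname{Tr}[T\Pi]$. From $P\ge T$ we get $\operatorname{Tr}[\rho P]\ge ab\,u$. Therefore
$$\frac{ab\,u^2}{t}\ge\frac{q(T)}{N^2}\ge\frac{\beta}{N^2}\operatorname{Tr}[\rho P]\ge\frac{\beta}{N^2}\,ab\,u.\tag{14}$$
In particular, $u/t\ge\beta/N^2$.

Let $Z=\Pi T\Pi$. Since $0\le Z\le\mathbb 1$,
$$\langle Z,Z\rangle_\rho=ab\operatorname{Tr}Z^2\le ab\,u\le\operatorname{Tr}[\rho P].$$
Since $T=PT$, we have $u=\operatorname{Tr}[T\Pi P]$, and Cauchy–Schwarz gives $u^2\le t\operatorname{Tr}[T\Pi P\Pi]$. Thus
$$\langle Z,P\rangle_\rho=ab\operatorname{Tr}[T\Pi P\Pi]\ge\frac{ab\,u^2}{t}\ge\frac{\beta}{N^2}\operatorname{Tr}[\rho P].$$
Lemma 4 therefore applies with
$$\ell=\Big\lceil\frac{2\log(2N^2/\beta)}{\log(1/\theta)}\Big\rceil .$$
Write $X=\mathcal E(P)=\bigoplus_{\mathbf k}\mathbb 1\otimes X_{\mathbf k}$. The conclusion of Lemma 4 reads
$$\operatorname{Tr}[T\Pi X\Pi]\ge\frac{u^2}{\Gamma t}.\tag{15}$$

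**Step 3: tests for the components.** Let
$$Y=\Pi_b^\Omega X\Pi_b^\Omega=\bigoplus_{\mathbf k}\mathbb 1\otimes Y_{\mathbf k}.$$
Then $0\le Y\le\mathbb 1$, the operator $Y$ commutes with $\Theta$, and $\Pi X\Pi=\Pi_a^\Theta Y$. It follows that
$$\sqrt a\,\Pi X\Pi\le\bigoplus_{\mathbf k}\sqrt{\rho_{\mathbf k}}\otimes Y_{\mathbf k},\qquad b\operatorname{Tr}Y_{\mathbf k}\le p_{\mathbf k}\operatorname{Tr}[\omega_{\mathbf k}X_{\mathbf k}].\tag{16}$$

For each $\mathbf k$ with $Y_{\mathbf k}\neq0$, define a test $T^{(\mathbf k)}$ for $\rho_{\mathbf k}$ as follows. Party $A$ appends the state $Y_{\mathbf k}/\operatorname{Tr}Y_{\mathbf k}$ and embeds $L_{\mathbf k}\otimes M_{\mathbf k}$ in its original space. The parties then run $T$. By Lemma 1(a), this is a $\pi'$-test, and
$$\sum_{\mathbf k}\operatorname{Tr}Y_{\mathbf k}\,\operatorname{Tr}T^{(\mathbf k)}=\operatorname{Tr}[TY]\le t .$$

Write $Q_{\mathbf k}=Q_{\pi'}(\rho_{\mathbf k})$. Using (15), (16), the definition of $Q_{\mathbf k}$ and Cauchy–Schwarz,
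$$\begin{aligned}\frac{\sqrt a\,u^2}{\Gamma t}&\le\sum_{\mathbf k}\operatorname{Tr}Y_{\mathbf k}\,\operatorname{Tr}\big[T^{(\mathbf k)}\sqrt{\rho_{\mathbf k}}\big]\\&\le\sum_{\mathbf k}\operatorname{Tr}Y_{\mathbf k}\sqrt{Q_{\mathbf k}\operatorname{Tr}T^{(\mathbf k)}}\ \le\ \Big(t\sum_{\mathbf k}Q_{\mathbf k}\operatorname{Tr}Y_{\mathbf k}\Big)^{1/2}.\end{aligned}$$
Square this, multiply by $b/t$, and use (16) and (14). The result is
$$\sum_{\mathbf k}p_{\mathbf k}Q_{\mathbf k}\operatorname{Tr}[\omega_{\mathbf k}X_{\mathbf k}]\ge\frac1{\Gamma^2}\cdot\frac{ab\,u^2}{t}\cdot\Big(\frac ut\Big)^2\ge\frac{\beta^2}{N^6\Gamma^2}\,q(T).\tag{17}$$

**Step 4: summing over the outcomes.** Restore the index $y$. Since $\mathcal E$ is positive and unital, (12) gives $\sum_yw_yX_{y,\mathbf k}\le2\cdot\mathbb 1$ for every $\mathbf k$. Multiply (17) by $w_y$, sum over the good $y$, and use (13). We obtain
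$$\sum_{\mathbf k}p_{\mathbf k}Q_{\mathbf k}\ge\frac{\beta^3}{2N^6\Gamma^2}.\tag{18}$$

For large $n$ we have $\ell\le c_\theta\delta n$, where $c_\theta=5/\log(1/\theta)$. Choose $\delta_0\le1/4$ with $c_\theta\delta_0\le1/2$. With $h$ the binary entropy,
$$\Gamma\le2\,(1+C_0)^{c_\theta\delta n}\,2^{nh(c_\theta\delta)}.$$
Since $\beta=2^{-2\delta n}$ and $N$ is at most polynomial in $n$, the right-hand side of (18) is at least $2^{-C_1\delta\log(1/\delta)n}$ for large $n$. The constant $C_1$ depends only on $\theta$ and $C_0$. ∎

## 7 Conclusion

With a bounded number of messages, purity can be distilled at the full rate only from states that can already be localized exactly, one copy at a time. Collective operations, borrowed ancillas and even a subexponentially small fidelity do not enlarge this set. For two parties they do not save a single message either, and the same states are the ones that allow lossless dilution and lossless extraction of common randomness.

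We leave open whether $\sup_r\kappa_r(\rho)<\kappa(\rho)$ for every state that is not pseudo-classical. Each use of Lemma 5 turns a loss $\delta$ into $O(\delta\log(1/\delta))$, so a proof along these lines would have to remove many messages at once. It would also be useful to find the exact criterion for networks in which some parties never learn the earlier messages, such as the multiple-access setting of [AP22].

## Appendix A: Preliminaries

### A.1 Notation

We write $H$ for the von Neumann or Shannon entropy, $I$ for mutual information, and $D(\rho\|\gamma)=\operatorname{Tr}[\rho(\log\rho-\log\gamma)]$. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. The adjoint $\mathcal N^\dagger$ of a map and the operator Schmidt coefficients refer to the Hilbert–Schmidt inner product.

### A.2 Standard facts

**Fact A.1 (local concentration and dilution [HHO03, Dev05]).** By local noisy operations and with vanishing error, one party can convert $\sigma^{\otimes n}$ into $n\kappa(\sigma)-o(n)$ pure qubits. It can also convert $n\kappa(\sigma)+o(n)$ pure qubits into $\sigma^{\otimes n}$.

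**Fact A.2 (gentle operator lemma [Win99]).** If $0\le\Lambda\le\mathbb 1$ and $\operatorname{Tr}[\Lambda\rho]\ge1-\epsilon$, then $\|\rho-\sqrt\Lambda\rho\sqrt\Lambda\|_1\le\sqrt{8\epsilon}$.

**Fact A.3 (compression with quantum side information [DW03]).** For $n$ copies of a classical–quantum state $XV$, a message of any rate above $H(X|V)$ lets the holder of $V^n$ recover $X^n$ with vanishing error probability. By Fact A.2, the decoding can be done with vanishing disturbance of the joint state, including any further systems.

**Fact A.4 (pinching inequality [Hay02]).** If the projectors $P_0,\dots,P_J$ sum to the identity and $S\ge0$, then $S\le(J+1)\sum_jP_jSP_j$.

**Fact A.5.** If $\mathcal E(X)=\sum_iV_i^\dagger XV_i$ and $\mathbb 1=\sum_ic_iV_i$, then $(\sum_i|c_i|^2)\,\mathcal E-\mathrm{id}$ is completely positive. Indeed, this map is $X\mapsto\sum_{i,j}g_{ij}V_i^\dagger XV_j$, where the matrix $g_{ij}=(\sum_l|c_l|^2)\delta_{ij}-\bar c_ic_j$ is positive semidefinite.
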